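\documentclass{article}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diag}{diag}
\newcommand\R{\mathbb{R}}
\newcommand\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Multiclass Hinge Losses and Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The binary hinge loss is calibrated, succeeds on linearly separable data, and has a multiple of the Bayes error as its minimal risk. None of the classical multiclass support vector machines (SVMs) keeps all three properties. We determine all convex relative-margin losses that do. Up to their values above $1$, they are in bijection with the irreducible continuous-time Markov chains on the labels. The loss of a chain, which we call its \emph{Markov hinge loss}, is the value of an optimal stopping problem, and its margins are the mean first passage times. We also show that every calibrated piecewise-linear loss that succeeds on separable data contains all the slopes of a Markov hinge loss. Finally, we use this to explain the inconsistency of the Weston-Watkins SVM: no sum of hinges can repair it, and a repair by a label-symmetric sum of maxima needs $2^{k-1}$ constraints per example for $k$ classes, a bound that is attained.
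\end{abstract}

\section{Introduction}

Classifiers are usually trained by minimizing a convex surrogate for the 0-1 loss. With two classes, the hinge loss has three properties that make it a natural choice. It is \emph{calibrated}, so that minimizing it over all functions gives a Bayes classifier. It succeeds on \emph{separable data}, so that minimizing it over linear functions gives a perfect classifier whenever a linear one exists. And after normalization, its minimal risk is the Bayes error.

With $k\ge3$ classes, the classical extensions each give something up. The Weston-Watkins (WW) \cite{ww} and Crammer-Singer (CS) \cite{cs} SVMs succeed on separable data but are not calibrated \cite{liu,tb}. The Lee-Lin-Wahba (LLW) SVM \cite{llw} is calibrated but fails on noiseless low-dimensional problems \cite{dogan}. The WW-SVM did best in the comparison of Do\u{g}an et al.\ \cite{dogan}, and Wang and Scott \cite{ws20} identified what it learns: an ordered partition of the labels, whose top bucket can tie the most probable label with others. A loss with all three properties does exist, namely the adversarial loss of Fathony et al.\ \cite{fathony}. This leaves a basic question. Which losses have all three properties, and what distinguishes them from the WW loss?

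We show that there is essentially one such loss for each irreducible Markov chain on the labels, and that there are no others. The simplest case conveys the idea. For an example with label $y$ and scores $v$, the WW-SVM pays $\sum_{j\ne y}\xi_j$ subject to $\xi_j\ge 1-(v_y-v_j)$ and $\xi_j\ge0$. If we replace
\[
\xi_j\ge 0\qquad\text{by}\qquad \xi_j\ge\frac1k\sum_{i\ne y}\xi_i ,
\]
the machine becomes calibrated. The new constraint says that the slacks are superharmonic for the random walk on the complete graph. Any irreducible chain can replace this walk, provided that the margins are its mean first passage times.

\subsection{Related work}

Tewari and Bartlett \cite{tb} characterized multiclass calibration, and Ramaswamy and Agarwal \cite{ra} extended the theory to general discrete losses. Finocchiaro et al.\ \cite{ffw} introduced embeddings of discrete losses in piecewise-linear surrogates. Wang and Scott \cite{ws20} used embeddings to analyze the WW loss, and defined the \emph{embedding cardinality} of a surrogate. They later developed a general theory of label-symmetric relative-margin losses \cite{ws24}. Consistency of max-margin losses for other targets is studied in \cite{nrb,feiluo}. Long and Servedio \cite{ls} showed that calibration and success on separable data are different requirements.

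The closest earlier results are constructions. The loss of Fathony et al.\ \cite{fathony} was also obtained by Duchi et al.\ \cite{dkr}, by conjugating the Bayes error. Tan and Zhang \cite{tz} found tighter convex extensions of this loss and of the LLW loss. They also characterized the losses whose minimal risk is the Bayes error, and proved a regret bound for them. That characterization does not involve separable data. The complete-graph member of our family is, up to its values above $1$, the loss of \cite{fathony,dkr}, and we regard it as known. To our knowledge, the correspondence with Markov chains and its completeness are new.

Frongillo and Waggoner \cite{fw} proved that calibrated piecewise-linear losses have linear regret bounds. Under curvature assumptions, smooth losses have at best square-root bounds \cite{fw,mmz}. Smooth losses that avoid those assumptions are proposed in \cite{cao,mz}.

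We use classical facts about Markov chains \cite{norris}, optimal stopping \cite{dy}, and polyhedra with a least element \cite{cv}. The map $v\mapsto q(\hat v)$ of Section~\ref{sec:env} is known in economics as the complementarity extension of a linear demand system \cite{szz}.

\subsection{Our contributions}

We introduce the \emph{Markov hinge loss} of a chain. Theorem~\ref{thm:main} shows that this $k(k-1)$-parameter family accounts for all losses with the three properties above. As a consequence, we determine which hard-margin SVMs have a soft-margin version with these properties (Corollary~\ref{cor:margins}).

In Section~\ref{sec:chain} we drop the condition on the minimal risk. We prove that a chain still governs every calibrated piecewise-linear loss that succeeds on separable data. The same holds for general convex losses whose regret bound is better than a square root (Theorem~\ref{thm:chain}). In Section~\ref{sec:cost} we derive two sharp lower bounds on the size of a calibrated SVM.

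\subsection{Notations}\label{sec:not}

Fix $k\ge3$ and let $[k]=\{1,\dots,k\}$. We write $\Delta^k$ for the probability simplex, $e_j$ for the basis vectors, $\one$ for the all ones vector and $\one_S$ for the indicator of $S\subseteq[k]$. Inequalities and minima of vectors are entrywise. A vector is \emph{centered} if its entries sum to zero. The set of indices of the largest entries of $v$ is $\argmax v$, and $[t]_+=\max\{0,t\}$.

A \emph{generator} is a matrix $G\in\R^{k\times k}$ with nonnegative off-diagonal entries and $G\one=0$. It is \emph{balanced} if also $\one^\top G=0$. Its graph has an edge $i\to j$ when $G_{ij}>0$, and it is \emph{irreducible} if this graph is strongly connected. We use two standard facts.
\begin{enumerate}
\item[(G1)] If $p^\top G=0$ for some $p>0$, then no edge joins two different strongly connected components.
\item[(G2)] An irreducible generator has a unique stationary distribution $\pi$, and $\pi>0$. Its kernel is $\R\one$ and its range is $\pi^\perp$.
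\end{enumerate}
For the chain $(X_t)$ of an irreducible generator, let $T_S=\inf\{t\ge0:X_t\in S\}$. The \emph{mean first passage times} and the \emph{hitting matrices} are
\[
m_{jy}=\mathbb{E}_j\,T_{\{y\}},\qquad [H_S]_{lj}=\Pr\nolimits_l(X_{T_S}=j)\qquad(S\neq\emptyset).
\]
Thus $m_{yy}=0$, and $H_Sx$ is the unique vector $u$ with $u=x$ on $S$ and $Gu=0$ off $S$.

\subsection{Background}\label{sec:back}

Throughout, a \emph{loss} is a map $L:\R^k\to\R^k_+$ with convex components $L_y$ such that $L(v+c\one)=L(v)$ for all $c\in\R$. Here $L_y(v)$ is the penalty for scores $v$ when the label is $y$. A machine that constrains its scores to sum to zero, such as the LLW-SVM, is included by centering $v$. We assume neither smoothness nor symmetry among the labels. For $p\in\R^k_+$, the \emph{inner risk} and the \emph{regret} are
\[
\underline L(p)=\inf_{v}\langle p,L(v)\rangle,\qquad R(p,v)=\langle p,L(v)\rangle-\underline L(p).
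\]

\begin{definition}
A loss is \emph{calibrated} if there is a link $\psi:\R^k\to[k]$ such that, for all $p\in\Delta^k$,
\[
\inf\{R(p,v):\psi(v)\notin\argmax p\}>0 .
\]
It is \emph{argmax-calibrated} if $\inf\{R(p,v):\argmax v\not\subseteq\argmax p\}>0$ for all $p\in\Delta^k$. It is \emph{hinge-like} if $\underline L(p)=1-\max p$ for all $p\in\Delta^k$.
\end{definition}

The embedding cardinality \cite{ws20} of a piecewise-linear loss is the least number of predictions of a discrete loss that it embeds. Equivalently, it is the least size of a set of score vectors that contains a minimizer of $\langle p,L(\cdot)\rangle$ for every $p$. Up to normalization, being hinge-like means that this number is as small as calibration allows.

\begin{proposition}\label{prop:card}
A calibrated piecewise-linear loss $L$ has embedding cardinality at least $k$. Equality holds if and only if $cL+b$ is hinge-like for some $c>0$ and $b\in\R^k$.
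\end{proposition}

Next we formalize success on separable data, in the spirit of \cite{ls}. A matrix $W\in\R^{k\times d}$ \emph{separates} a finitely supported distribution $P$ on $\R^d\times[k]$ if $\argmax Wx=\{y\}$ for every $(x,y)$ in the support.

\begin{definition}
A loss is \emph{separable-consistent} if the following holds for every $d$ and every finitely supported $P$ that some matrix separates: whenever $\mathbb{E}_P L_Y(W_nX)\to\inf_W\mathbb{E}_PL_Y(WX)$, the matrix $W_n$ separates $P$ for all large $n$. A loss is \emph{monotone} if $L_y$ is nondecreasing in $v_j$ for all $j\ne y$.
\end{definition}

\begin{proposition}\label{prop:mono}
Every separable-consistent loss is monotone. Every monotone argmax-calibrated loss is separable-consistent.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:back}.

\section{The Markov hinge loss}\label{sec:markov}

Let $G$ be an irreducible generator with stationary distribution $\pi$. Given a label $y$ and scores $v$, define the vector $s$ of \emph{margin violations} by
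\[
s_j=m_{jy}-(v_y-v_j),\qquad j\in[k].
\]
Note that $s_y=0$.

\begin{definition}\label{def:markov}
The \emph{Markov hinge loss} of $G$ is
\begin{equation}\label{eq:lp}
L^G_y(v)=\min\Big\{\pi_y\sum_{j\ne y}G_{yj}\,\xi_j\ :\ \xi_y=0,\ \text{ and }\ \xi_j\ge s_j,\ \ [G\xi]_j\le0\ \text{ for all }j\ne y\Big\}.
\end{equation}
\end{definition}

The program has $k-1$ slack variables and $2(k-1)$ inequalities, as the WW-SVM does. The slacks can be eliminated.

\begin{lemma}\label{lem:stop}
The minimum in \eqref{eq:lp} is attained, and
\begin{equation}\label{eq:stop}
L^G_y(v)=\max_{S\ni y}\ \pi_y[GH_Ss]_y=\sum_{j\ne y}\pi_yG_{yj}\,\max_{S\ni y}\ \mathbb{E}_j\big[s_{X_{T_S}}\big].
\end{equation}
In particular, $L^G$ is a monotone piecewise-linear loss.
\end{lemma}
\begin{proof}
Let $\xi$ be feasible and $y\in S$. The vector $\xi-H_Ss$ is nonnegative on $S$ and satisfies $G(\xi-H_Ss)\le0$ off $S$. By the maximum principle, $\xi\ge H_Ss$.

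The feasible set contains $c(\one-e_y)$ for large $c$. It is closed, bounded below, and closed under entrywise minima. Hence it has a least element $\xi^*$, which is optimal. Let $S=\{j:\xi^*_j=s_j\}$, which contains $y$. If $j\notin S$, then $[G\xi^*]_j=0$, because otherwise $\xi^*_j$ could be lowered. So $\xi^*=H_Ss$, and \eqref{eq:stop} follows.

The set $S=\{y\}$ gives $L^G_y\ge0$. The other properties can be read off from the last expression in \eqref{eq:stop}.
\end{proof}

To interpret \eqref{eq:stop}, start the chain at a wrong label $j$ and stop it where the expected margin violation is largest. The chain must stop on reaching the true label, where the violation is zero. If the only options were to stop at once or to wait for $y$, the value would be $[s_j]_+$, and we would recover a weighted WW loss.

We give two examples, both derived in Appendix~\ref{app:ex}. The \emph{complete graph} with unit rates has unit margins and gives the modified WW-SVM of the introduction:
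\begin{equation}\label{eq:complete}
L^G_y(v)=\max_{S\ni y}\ \frac1{|S|}\sum_{j\in S\setminus\{y\}}\big(1-(v_y-v_j)\big).
\end{equation}
The \emph{path} $1-2-\cdots-k$ with unit rates gives, with $\theta_{yj}=(y+j-1)/2$,
\begin{equation}\label{eq:path}
k\,L^G_y(v)=\max_{j<y}\Big[\theta_{yj}-\frac{v_y-v_j}{y-j}\Big]_++\max_{j>y}\Big[k-\theta_{yj}-\frac{v_y-v_j}{j-y}\Big]_+ ,
\end{equation}
where an empty maximum is zero. This is a sum of two CS-type terms. Although it depends on an ordering of the labels, it is calibrated for the ordinary 0-1 loss.

\section{Main results}\label{sec:main}

Our main result is that the Markov hinge losses form a complete list.

\begin{theorem}\label{thm:main}
For a loss $L$, the following are equivalent.
\begin{enumerate}
\item[(a)] $L$ is hinge-like, argmax-calibrated and separable-consistent.
\item[(b)] $L$ is monotone, and $\min\{L,\one\}=\min\{L^G,\one\}$ for some irreducible generator $G$.
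\end{enumerate}
The generator in (b) is unique, and $L\ge L^G$. In particular, every $L^G$ satisfies (a).
\end{theorem}

The truncation cannot be removed. If $L$ satisfies (b), then so does $L+[L-\one]_+$. The binary hinge has the same freedom, since it can be made steeper to the left of $-1$.

The zero sets of a loss define its hard-margin SVM. They determine the chain.

\begin{corollary}\label{cor:margins}
Let $L$ satisfy (a), with generator $G$. Then $L_y(v)=0$ if and only if $v_y-v_j\ge m_{jy}$ for all $j$. Hence a matrix of margins comes from a loss satisfying (a) if and only if it is the mean first passage matrix of an irreducible chain. The margins determine $\min\{L,\one\}$. In particular, unit margins force $L$ to agree with \eqref{eq:complete} below $1$.
\end{corollary}

For example, arbitrary class-dependent margins $m_{jy}=\delta_y>0$ $(j\neq y)$ are attainable, by taking $G_{jy}=1/\delta_y$.

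The rest of this section proves these two statements.

\subsection{The envelope of a score vector}\label{sec:env}

Let $Q$ be an irreducible balanced generator and let $\mu\in\R^k$ have entries summing to $1$. Define
\[
q(u)=\mu-Qu,\qquad K=\{u\in\R^k:q(u)\ge0\}.
\]
By (G2), $q$ is an affine bijection from $\R^k/\R\one$ to the vectors with sum $1$. So, modulo constants, $K$ is a simplex and $q$ gives its barycentric coordinates. The sign pattern of $Q$ implies that
\begin{equation}\label{eq:sign}
u\le w\ \text{ and }\ u_j=w_j\quad\Longrightarrow\quad q_j(u)\ge q_j(w).
\end{equation}

\begin{lemma}\label{lem:env}
For each $v\in\R^k$, the set $\{u\in K:u\ge v\}$ has a least element $\hat v$. If $q_j(\hat v)>0$, then $\hat v_j=v_j$.
\end{lemma}
\begin{proof}
The set is nonempty because $K+\R\one=K$. It is closed and bounded below, and by \eqref{eq:sign} it is closed under entrywise minima. So a minimizer of $\langle\one,u\rangle$ over it exists and is its least element. If $q_j(\hat v)>0$ and $\hat v_j>v_j$, then by \eqref{eq:sign} we could lower $\hat v_j$ slightly and stay in the set.
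\end{proof}

We call $\hat v$ the \emph{envelope} of $v$. To an irreducible generator $G$ we attach the pair $Q=\diag(\pi)G$, $\mu=\pi$. Define $\varphi(y)\in\R^k$ by $[\varphi(y)]_j=-m_{jy}$. The first passage equations say that $[G\varphi(y)]_j=1$ for $j\ne y$. Since the entries of $q$ sum to $1$,
\begin{equation}\label{eq:vertex}
q(\varphi(y))=e_y .
\end{equation}
Thus the $\varphi(y)$ are the vertices of $K$.

\begin{lemma}\label{lem:trunc}
For all $v$, we have $\min\{L^G(v),\one\}=\one-q(\hat v)$.
\end{lemma}
\begin{proof}
In \eqref{eq:lp}, substitute $u=\xi+\varphi(y)+v_y\one$. By \eqref{eq:vertex}, $q(u)=e_y-Q\xi$. Therefore
\[
L^G_y(v)=\min\{1-q_y(u)\ :\ u\ge v,\ \ u_y=v_y,\ \ q_j(u)\ge0\text{ for all }j\ne y\}.
\]
Let $u$ be feasible. If $q_y(u)<0$, its objective exceeds $1$. Otherwise $u\in K$, so $u\ge\hat v$ and $u_y=v_y=\hat v_y$, and \eqref{eq:sign} gives $q_y(u)\le q_y(\hat v)$. In both cases the objective is at least $1-q_y(\hat v)$. If $q_y(\hat v)=0$, this proves the claim. If $q_y(\hat v)>0$, then $\hat v$ is feasible by Lemma~\ref{lem:env}, so the bound is attained.
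\end{proof}

\subsection{Inner risk and regret}

The next result bounds the 0-1 regret linearly. For the complete graph, bounds of this kind appear in \cite{dkr,tz}.

\begin{proposition}\label{prop:regret}
Let $L$ be a loss with $\min\{L,\one\}=\min\{L^G,\one\}$. Then $L$ is hinge-like. Moreover, for all $p\in\Delta^k$, $v\in\R^k$ and $j\in\argmax v$,
\[
\pi_j\,(\max p-p_j)\le R(p,v).
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:trunc}, $L=\one-q$ where $q>0$, and by continuity on all of $K$. In particular $L(\varphi(y))=\one-e_y$. Also $\langle p,L(v)\rangle\ge1-\langle p,q(\hat v)\rangle\ge1-\max p$. Hence $L$ is hinge-like, and
\[
R(p,v)\ge\sum_y q_y(\hat v)\,(\max p-p_y).
\]
The constant vector $w=v_j\one$ has $q(w)=\pi$ and $w\ge v$. So $\hat v\le w$, with equality in entry $j$. By \eqref{eq:sign}, $q_j(\hat v)\ge\pi_j$.
\end{proof}

For the converse direction we need minimizers to exist.

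\begin{lemma}\label{lem:coer}
Let $L$ be monotone and calibrated. Then $\max v-v_y$ is bounded on each sublevel set of $L_y$. Consequently $\langle p,L(\cdot)\rangle$ has a minimizer for every $p>0$, and the centered minimizers are bounded as $p$ ranges over a compact subset of $(0,\infty)^k$.
\end{lemma}
\begin{proof}
For $j\ne y$, the function $h(x)=\inf\{L_y(v):v_j-v_y=x\}$ is convex and nondecreasing. Suppose it is constant, and let $\epsilon>0$. Take $w$ with $R(e_j,w)\le\epsilon$. Then there is $v$ with $v_y=w_y$, $v_j=w_j$ and $R(e_y,v)\le\epsilon$. By monotonicity, $\min\{v,w\}$ has regret at most $\epsilon$ for both $e_y$ and $e_j$. For small $\epsilon$, the link would have to send it to both $y$ and $j$. So $h$ is not constant, and $h(x)\to\infty$ as $x\to\infty$. This is the first claim.

For the second, $\langle p,L(v)\rangle\le\langle p,L(0)\rangle$ bounds every $L_y(v)$, and hence bounds $\max v-\min v$.
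\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Propositions~\ref{prop:regret} and~\ref{prop:mono} show that (b) implies (a). Now assume (a). By Proposition~\ref{prop:mono}, $L$ is monotone. Since $L$ is hinge-like,
\begin{equation}\label{eq:subsets}
\sum_{y\in S}L_y(v)\ge\underline L(\one_S)=|S|-1\qquad\text{for all $v$ and all nonempty }S\subseteq[k].
\end{equation}

\emph{Step 1: finding the generator.} For each $y$, choose $p>0$ whose only largest entry is $p_y$. Let $w^y$ minimize $\langle p,L(\cdot)\rangle$, using Lemma~\ref{lem:coer}. For all $p'\in\R^k$ near $p$ we have $\langle p',L(w^y)\rangle\ge\underline L(p')=\langle p',\one-e_y\rangle$, with equality at $p$. Hence $L(w^y)=\one-e_y$.

For $\lambda\in\Delta^k$, convexity gives $L(\sum_y\lambda_yw^y)\le\one-\lambda$, and \eqref{eq:subsets} with $S=[k]$ forces equality. So the $w^y$ are affinely independent modulo constants. The set $K=\mathrm{conv}\{w^1,\dots,w^k\}+\R\one$ therefore has nonempty interior, and on it
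\[
L(u)=\one-\mu+Qu
\]
for a vector $\mu$ and a matrix $Q$ of rank $k-1$. Translation invariance and monotonicity show that $Q$ is a generator. Since $\sum_yL_y=k-1$ on $K$, it is balanced and $\langle\one,\mu\rangle=1$. By (G1), the indicator of each strongly connected component lies in its kernel, so $Q$ is irreducible. Thus $(Q,\mu)$ is a pair as in Section~\ref{sec:env}. Since $q$ maps $K$ onto $\Delta^k$, we have $K=\{q\ge0\}$.

\emph{Step 2: extending beyond $K$.} Fix $v$ and let $S=\{y:q_y(\hat v)>0\}$. For $y\in S$ we have $v\le\hat v$ and $v_y=\hat v_y$. By monotonicity,
\[
L_y(v)\le L_y(\hat v)=1-q_y(\hat v).
\]
The right-hand sides sum over $S$ to $|S|-1$, so by \eqref{eq:subsets} each of these inequalities is an equality. For $y\notin S$, applying \eqref{eq:subsets} to $S\cup\{y\}$ now gives $L_y(v)\ge1$. Hence
\begin{equation}\label{eq:rigid}
\min\{L(v),\one\}=\one-q(\hat v)\qquad\text{and}\qquad R(\one_S,v)=0 .
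\end{equation}

\emph{Step 3: positivity of $\mu$.} Apply Step 2 to $v=0$. Since $R(\one_S,0)=0$, argmax-calibration gives $S\supseteq\argmax0=[k]$. By Lemma~\ref{lem:env}, $\hat0=0$, and so $\mu=q(0)>0$. Then $G=\diag(\mu)^{-1}Q$ is an irreducible generator with stationary distribution $\mu$, and its attached pair is $(Q,\mu)$. Comparing \eqref{eq:rigid} with Lemma~\ref{lem:trunc} proves (b).

\emph{Step 4: uniqueness and minimality.} Under (b), $L(u)=\one-\pi+\diag(\pi)Gu$ near $u=0$. This determines $\pi$ and $G$.

Next fix $y$ and $d\in\R^k$. By \eqref{eq:stop}, $L^G_y(\varphi(y)+td)=t\,L^G_y(\varphi(y)+d)$ for $t\ge0$. For small $t\ge0$ this is below $1$, so it equals $L_y(\varphi(y)+td)$. In particular $L_y(\varphi(y))=0$. By convexity, for small $t>0$,
\[
t\,L_y(\varphi(y)+d)\ge L_y(\varphi(y)+td)=t\,L^G_y(\varphi(y)+d).
\]
Thus $L\ge L^G$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:margins}]
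The functions $L_y$ and $L^G_y$ have the same zeros. If $s\le0$, then $\xi=0$ is feasible in \eqref{eq:lp}. Conversely, if $L^G_y(v)=0$, then $q(\hat v)=e_y$ by Lemma~\ref{lem:trunc}. By \eqref{eq:vertex} and Lemma~\ref{lem:env}, $\hat v=\varphi(y)+v_y\one$, so $v\le\hat v$ says that $s\le0$. Finally, the margins determine the vertices $\varphi(y)$. These determine $q$ through \eqref{eq:vertex}, and $q$ determines $\pi$ and $G$.
\end{proof}

\section{The chain of a calibrated loss}\label{sec:chain}

We now allow an arbitrary inner risk and an arbitrary link.

\begin{definition}
A loss has a \emph{fast regret bound} if there are a link $\psi$ and a concave nondecreasing $\omega:\R_+\to\R_+$ such that
\[
\max p-p_{\psi(v)}\le\omega(R(p,v))\quad\text{for all }p\in\Delta^k,\ v\in\R^k,
\qquad\text{and}\qquad
\liminf_{\eta\downarrow0}\frac{\omega(\eta)}{\sqrt\eta}=0 .
\]
\end{definition}

Such a loss is calibrated, because $\omega(\eta)\to0$ as $\eta\downarrow0$. For piecewise-linear losses the converse holds by the following result. It is stated in \cite[Theorem 1]{fw} for consistent surrogates, and consistency is equivalent to calibration \cite[Theorem 3]{ra}.

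\begin{theorem}[Frongillo and Waggoner \cite{fw}]\label{thm:fw}
If $L$ is piecewise-linear and calibrated, then there are a link $\psi$ and $c>0$ such that $c\,(\max p-p_{\psi(v)})\le R(p,v)$ for all $p\in\Delta^k$ and $v\in\R^k$.
\end{theorem}

We also keep track of how a loss is written. A \emph{decomposition} is an expression $L_y=\sum_{a\in A_y}f_a$ for each $y$, with disjoint finite index sets $A_y$ and convex \emph{terms} $f_a:\R^k\to\R_+$. It is a \emph{slack form} if each term is a maximum of finitely many affine functions, called its \emph{pieces}. The corresponding SVM has one slack variable per term and one constraint per piece.

\begin{definition}
Fix a decomposition and $p>0$. A \emph{certificate} at $p$ consists of a centered vector $v$ and subgradients $g_a\in\partial f_a(v)$ such that $p^\top Q=0$, where row $y$ of the matrix $Q$ is $\sum_{a\in A_y}g_a$.
\end{definition}

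This is the first-order condition for $v$ to minimize $\langle p,L(\cdot)\rangle$. When $L$ is monotone, $Q$ is a generator, so the condition says that $p$ is stationary for $Q$.

\begin{theorem}\label{thm:chain}
Let $L$ be a monotone loss with a fast regret bound, and fix a decomposition.
\begin{enumerate}
\item All certificates at $p=\one$ have the same subgradients $\gamma_a$ and the same matrix $Q$. This matrix is an irreducible balanced generator.
\item Let $y\in S\subseteq[k]$ and $a\in A_y$, and let $H_S$ be the hitting matrix of $Q$. For any certificates at $p^t=\one_S+t\one_{[k]\setminus S}$, the subgradients $g^t_a$ converge to $H_S^\top\gamma_a$ as $t\downarrow0$.
\item If the decomposition is a slack form, then $H_S^\top\gamma_a$ is the slope of a piece of $f_a$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
Suppose that labels $i$ and $j$ tie for the largest probability. A fast regret bound forces $L$ to be nearly affine along a segment that starts at a minimizer, and on which $L$ moves in the direction $\pm(e_i-e_j)$. The direction $u$ of this segment solves $Qu=\pm(e_i-e_j)$. When $p$ moves while keeping the tie, $u$ changes only to second order, and so it is constant. As $i,j$ range over $S$, these directions and $\one$ span the functions that are harmonic off $S$. The full proof is in Appendix~\ref{app:chain}.
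\end{proof}

The rows of $QH_S$ indexed by $S$ form the generator of the \emph{censored} chain, which is watched only while it is in $S$. So when labels become rare, the loss must reroute the transitions that passed through them. By \eqref{eq:stop}, these rows are exactly the slopes of $L^G$ for any $G$ with $\diag(\pi)G=Q$. Taking one term per label in part 3, we see that \emph{every calibrated monotone piecewise-linear loss contains all the slopes of a Markov hinge loss}.

This locates the defect of the WW loss. Its matrix at $p=\one$, $v=0$ is the complete graph with unit rates. Censoring to $S$ raises these rates to $k/|S|$, whereas the slope of the WW loss in a wrong score never exceeds $1$.

\section{The cost of calibration}\label{sec:cost}

One might hope to repair the WW-SVM by changing its margins or weights, or by adding hinges in other directions. Our next result rules this out. Call a term \emph{degenerate} if it is invariant under translation along some line $\R d$ with $d\notin\R\one$.

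\begin{corollary}\label{cor:sum}
Let $L$ be monotone, for instance separable-consistent. If $L$ has a decomposition in which every term is degenerate, then it has no fast regret bound. In particular, $L$ is not calibrated under any link if it has a slack form in which every term has fewer than $k$ pieces. This includes every finite sum of hinges $[b-\langle\alpha,v\rangle]_+$.
\end{corollary}

The number $k$ is sharp, because the terms of the path loss \eqref{eq:path} have at most $k$ pieces. The first assertion also covers $L_y(v)=\sum_{j\ne y}\phi(v_y-v_j)$ for every convex nonincreasing $\phi\ge0$. For such $\phi$ and $k\ge3$, this conflicts with the linear bound for multiclass sum losses announced in \cite{mz}. The binary results there are not affected.

\begin{proof}
Suppose that $L$ has a fast regret bound, and take $Q$ and $\gamma_a$ from Theorem~\ref{thm:chain}. For an edge $y\to i$ of $Q$, let $B(y,i)$ be the set of labels reachable from $i$ without visiting $y$. Choose the edge so that $B=B(y,i)$ is as large as possible.

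We claim that $B=[k]\setminus\{y\}$. Otherwise $U=[k]\setminus(B\cup\{y\})$ is nonempty, and there is an edge $y'\to i'$ with $y'\in U$ and $i'\notin U$. No edge leads from $B$ to $U$. So $i'$ reaches $y$, and then all of $B$, without entering $U$. Thus $B(y',i')\supseteq B\cup\{y\}$, a contradiction.

Since $Q_{yi}>0$, some $a\in A_y$ has $[\gamma_a]_i>0$. The vector $\gamma_a$ is centered and nonnegative off $y$ (Lemma~\ref{lem:cert}). For $j\ne y$ and $S=\{y,j\}$, it follows that
\[
H_S^\top\gamma_a=\kappa_j(e_j-e_y),\qquad \kappa_j\ge[\gamma_a]_i\,\Pr\nolimits_i(T_{\{j\}}<T_{\{y\}})>0 .
\]
If $f_a$ is invariant along $d$, then its subgradients and their limits are orthogonal to $d$. By part 2 of Theorem~\ref{thm:chain}, $d_j=d_y$ for all $j$. So $f_a$ is not degenerate.

Now consider a term with fewer than $k$ pieces, and discard the pieces that are never active. The remaining slopes are centered by Lemma~\ref{lem:cert}, and their differences span at most $k-2$ dimensions. So they all have the same inner product with some nonzero centered $d$. The term is affine along $d$ and nonnegative, hence degenerate. Theorem~\ref{thm:fw} completes the proof.
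\end{proof}

The path loss has at most $k+1$ pieces per label, but it treats the labels unequally. Call $L$ \emph{label-symmetric} if $L(\sigma v)=\sigma L(v)$ for all permutation matrices $\sigma$. The WW, CS and LLW losses are label-symmetric.

\begin{corollary}\label{cor:exp}
Let $L$ be label-symmetric, calibrated and separable-consistent. Then every slack form of $L$ has at least $2^{k-1}$ pieces for each label. The loss \eqref{eq:complete} attains this bound.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:mono} and Theorem~\ref{thm:fw} allow us to apply Theorem~\ref{thm:chain}. The matrix $Q$ is also the unique certificate matrix at $\one$ for the decomposition with one term per label. By symmetry it commutes with all permutations, so its off-diagonal entries are equal and positive. Thus the chain enters $S$ from outside at a uniformly random point, and
\[
[H_S^\top\gamma_a]_j=[\gamma_a]_j+\frac1{|S|}\sum_{l\notin S}[\gamma_a]_l\quad(j\in S),\qquad[H_S^\top\gamma_a]_j=0\quad(j\notin S).
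\]
Fix $y$. For each $S\ni y$ with $2\le|S|\le k-1$, choose $l\notin S$ and $a\in A_y$ with $[\gamma_a]_l>0$. Then $f_a$ has a piece whose slope $H_S^\top\gamma_a$ has support exactly $S$ and differs from $\gamma_a$. This gives $2^{k-1}-2$ distinct pieces.

Finally, take any $a\in A_y$ with $\gamma_a\ne0$. The sets $[k]$ and $\{y\}$ give pieces of $f_a$ with slopes $\gamma_a$ and $0$, and neither has been counted. The loss \eqref{eq:complete} has one piece for each $S\ni y$.
\end{proof}

The program \eqref{eq:lp} escapes this bound because its constraints involve several slacks at once. So a calibrated, separable-consistent SVM with polynomially many constraints must either go beyond slack forms in this way or break the symmetry among the labels. Both options work with $O(k)$ constraints.

\section{Conclusion and future work}

We showed that the convex relative-margin losses sharing the three basic properties of the binary hinge correspond to irreducible Markov chains on the labels. For calibrated losses of larger embedding cardinality, we proved that a chain is still present, but we did not parametrize those losses. It remains to do so, and to treat other discrete targets. Another open question is statistical: a chain can encode similarities among the labels through its margins, and we do not know how best to choose it from data.

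\appendix

\section{Organization of contents}

Appendix~\ref{app:back} proves the two propositions of Section~\ref{sec:back}. Appendix~\ref{app:chain} proves Theorem~\ref{thm:chain}. Appendix~\ref{app:ex} derives the examples of Section~\ref{sec:markov}.

\section{Background}\label{app:back}

\subsection{Proof of Proposition~\ref{prop:card}}

Suppose that a set of score vectors contains a minimizer for every $p$. A vector $w$ can be a minimizer for $p$ only if $\psi(w)\in\argmax p$. Taking $p=e_y$ shows that the set contains, for each $y$, a vector $w^y$ with $\psi(w^y)=y$. So it has at least $k$ elements.

If it has exactly $k$, then $w^y$ is optimal whenever $\argmax p=\{y\}$, and by continuity whenever $y\in\argmax p$. Hence $L(w^i)-L(w^j)$ is orthogonal to every $p$ with $p_i=p_j=\max p$, so it equals $c_{ij}(e_j-e_i)$ for some $c_{ij}$. We have $c_{ij}>0$ because $w^j$ is not optimal for $e_i$. Summing around triangles shows that all $c_{ij}$ are equal. Thus there are $c>0$ and $b$ with $cL(w^y)+b=\one-e_y$ for all $y$. The map $cL+b$ has inner risk $1-\max p$, and it is nonnegative because this inner risk vanishes at each $e_y$.

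Conversely, if $cL+b$ is hinge-like, the first paragraph of Step 1 in the proof of Theorem~\ref{thm:main} gives vectors $w^y$ with $cL(w^y)+b=\one-e_y$. (Minimizers exist here because $L$ is piecewise-linear.) These $k$ vectors include a minimizer for every $p$. \qed

\subsection{Proof of Proposition~\ref{prop:mono}}

Let $L$ be monotone and argmax-calibrated. If $\argmax d=\{y\}$, then for each $v$ we have $L_y(td)\le L_y(v)$ for all large $t$. So $L_y(td)\to\inf L_y$. By scaling up a separating matrix, we see that every minimizing sequence satisfies $R(e_y,W_nx)\to0$ at each support point $(x,y)$. Argmax-calibration at $p=e_y$ then gives $\argmax W_nx=\{y\}$ for large $n$.

Now let $L$ be separable-consistent. Let $V$ be the space of centered vectors and let $\bar e_j$ be the projection of $e_j$ on $V$. We take features in $V$. After centering the scores, a matrix is a linear map $W:V\to V$.

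Fix $y$ and put $\lambda=\inf L_y$. We have $L_y(0)>\lambda$, since otherwise $W=0$ would be optimal for a one-point distribution. So there are $\epsilon,r>0$ such that every $v\in V$ with $L_y(v)\le\lambda+\epsilon$ has $\|v\|\ge r$.

Let $d\in V$ have $\argmax d=\{y\}$. Since $\dim V\ge2$, there is a linearly independent $d'\in V$ with $\argmax d'=\{y\}$. For $n\ge1$, let $P_n$ put mass $(1-\delta_n)/2$ on each of $(d',y)$ and $(nd,y)$, and spread mass $\delta_n>0$ over the points
\[
(-\bar e_j+\bar e_i/n,\ i),\qquad i\ne j .
\]
The identity separates $P_n$. The vectors $Wd'$ and $nWd$ can be chosen independently, so the infimal risk tends to $\lambda$ as $\delta_n\to0$. Taking $\delta_n$ small and using separable-consistency, we obtain a map $W_n$ that separates $P_n$ and satisfies
\[
L_y(W_nd')\le\lambda+\epsilon,\qquad L_y(nW_nd)\le\lambda+\epsilon .
\]
The first inequality gives $\|W_n\|\ge r/\|d'\|$.

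Along a subsequence, $W_n/\|W_n\|$ converges to a map $A\ne0$. Since $W_n$ separates $P_n$, every $i\ne j$ lies in $\argmax A(-\bar e_j)$. So $A\bar e_j=\alpha_j\bar e_j$ with $\alpha_j\ge0$. The only linear relation among the $\bar e_j$ is that they sum to zero, so the $\alpha_j$ are equal. Thus $A$ is a positive multiple of the identity.

The vectors $nW_nd$ therefore go to infinity with limiting direction $d$, while staying in a sublevel set of $L_y$. So $d$ is in the recession cone of $L_y$, which means that $L_y$ is nonincreasing along $d$ \cite[Section 8]{rock}. This cone is closed, so it contains $-\bar e_j$ for every $j\ne y$. Hence $L$ is monotone. \qed

\section{The chain of a calibrated loss}\label{app:chain}

Throughout this appendix, $L$ is monotone and a decomposition is fixed.

\begin{lemma}\label{lem:cert}
For $a\in A_y$, every subgradient of $f_a$ is centered and nonnegative off $y$. If $L$ is calibrated, then certificates exist at every $p>0$, and their matrices are irreducible generators. In that case the certificates at the points of a compact subset of $(0,\infty)^k$ form a compact set.
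\end{lemma}
\begin{proof}
We have $0\le f_a\le L_y$, and a convex function that is bounded above on a ray is nonincreasing along it. So $f_a$ is nonincreasing along $\pm\one$ and along $-e_j$ for $j\ne y$. This is the first claim, and it shows that certificate matrices are generators.

Existence follows from Lemma~\ref{lem:coer} and the sum rule for subdifferentials. Compactness follows from the same lemma, because subdifferentials of finite convex functions are locally bounded and have closed graphs \cite[Sections 23--24]{rock}.

Let a certificate at $p$ have point $v$ and matrix $Q$, and let $C$ be a strongly connected component of $Q$. Let $p_C$ agree with $p$ on $C$ and vanish elsewhere. By (G1), $p_C^\top Q=0$. So $R(p_C,v)=0$, and calibration gives $\psi(v)\in C$. Hence there is only one component.
\end{proof}

From now on, $L$ has a fast regret bound $(\psi,\omega)$. For $\eta>0$, concavity and monotonicity give $\omega(x)\le\omega(\eta)(1+x/\eta)$ for all $x\ge0$. In particular $\omega(\eta)>0$, since $\omega$ is not identically zero. With $c=\eta/\omega(\eta)$, we obtain
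\begin{equation}\label{eq:affine}
c\,(\max p-p_{\psi(v)})\le R(p,v)+\eta\qquad\text{for all }p\in\Delta^k,\ v\in\R^k .
\end{equation}

\begin{lemma}\label{lem:move}
Suppose that \eqref{eq:affine} holds for some $c,\eta>0$. For every $v\in\R^k$ and $i\in[k]$, there is a centered $w$ with
\[
L(w)\le L(v)+c\,(e_{\psi(v)}-e_i)+2\eta\one .
\]
If $L$ is piecewise-linear, the same statement holds for $\eta=0$.
\end{lemma}
\begin{proof}
Let $b$ be the right-hand side. By \eqref{eq:affine}, $\langle p,b\rangle\ge\underline L(p)+\eta$ for all $p\in\Delta^k$. If $b$ were outside the convex set $L(\R^k)+\R^k_+$, a separating hyperplane would give $p\in\Delta^k$ with $\langle p,b\rangle\le\underline L(p)$. This is a contradiction when $\eta>0$. For piecewise-linear $L$ the set is a polyhedron, so the separation is strict and we also get a contradiction when $\eta=0$.
\end{proof}

Given a certificate $(v,(g_a))$ at $p$, define $D_a(x)=f_a(x)-f_a(v)-\langle g_a,x-v\rangle$. Since $p^\top Q=0$,
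\begin{equation}\label{eq:breg}
D_a(x)\ge0\qquad\text{and}\qquad\sum_yp_y\sum_{a\in A_y}D_a(x)=R(p,x).
\end{equation}

The next lemma is the key step.

\begin{lemma}\label{lem:inv}
Fix $i\ne j$. There are a centered vector $u^{ij}$ and numbers $\beta^{ij}_a$ with the following property. For every $p>0$ with $p_i=p_j=\max p$, every certificate at $p$ satisfies
\[
Qu^{ij}=e_i-e_j\qquad\text{and}\qquad\langle g_a,u^{ij}\rangle=\beta_a^{ij}\quad\text{for all }a .
\]
\end{lemma}
\begin{proof}
Put $z=e_i-e_j$. For each such certificate we have $\langle p,z\rangle=0$, so by Lemma~\ref{lem:cert} and (G2) there is a unique centered $u$ with $Qu=z$. We must show that $u$ and $\langle g_a,u\rangle$ do not depend on the certificate or on $p$. It suffices to compare an arbitrary certificate at $p$ with a fixed one at a point $p^*>0$ with $\argmax p^*=\{i,j\}$. We normalize $p$ and $p^*$ to lie in $\Delta^k$.

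Fix $\eta\in(0,1]$, $c=\eta/\omega(\eta)$ and an integer $N\ge1$. Let $p^n=p+\frac nN(p^*-p)$ for $0\le n\le N$. Choose certificates $(v^n,(g^n_a))$ at these points, using the two given ones at the ends. Write $Q^n$, $u^n$ and $D^n_a$ for the associated objects.

By Lemma~\ref{lem:cert}, all subgradients in certificates along the segment are bounded, and so are the inverses of the certificate matrices restricted to centered vectors. Hence the constants in $O(\cdot)$ below do not depend on $\eta$, $N$ or $n$.

Let $n\ge1$, and put $\rho_n=R(p^{n-1},v^n)$ and $\epsilon_n=\rho_n+\eta$. Since $\argmax p^n=\{i,j\}$, we have $\psi(v^n)\in\{i,j\}$. Lemma~\ref{lem:move} gives a sign $\sigma$ and a centered $w$ with
\[
L(w)=L(v^n)+\sigma cz+r,\qquad r\le2\eta\one .
\]
Also $\langle p^n,r\rangle=R(p^n,w)\ge0$, so $r=O(\eta)$.

Let $m$ be either $n-1$ or $n$. Then $R(p^m,v^n)\le\rho_n$, and $R(p^m,w)=R(p^m,v^n)+\langle p^m,r\rangle\le\rho_n+2\eta$. By \eqref{eq:breg}, both $D^m_a(w)$ and $D^m_a(v^n)$ are $O(\epsilon_n)$. Subtracting them gives
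\begin{equation}\label{eq:lin}
f_a(w)-f_a(v^n)=\langle g^m_a,w-v^n\rangle+O(\epsilon_n).
\end{equation}
Summing over $a\in A_y$ for each $y$, we get $Q^m(w-v^n)=\sigma cz+O(\epsilon_n)$. Inverting $Q^m$ and substituting in \eqref{eq:lin} yields
\[
w-v^n=\sigma c\,u^m+O(\epsilon_n),\qquad f_a(w)-f_a(v^n)=\sigma c\,\langle g^m_a,u^m\rangle+O(\epsilon_n).
\]
The left-hand sides do not depend on $m$. Therefore
\begin{equation}\label{eq:step}
u^n-u^{n-1}=O(\epsilon_n/c),\qquad\langle g^n_a,u^n\rangle-\langle g^{n-1}_a,u^{n-1}\rangle=O(\epsilon_n/c).
\end{equation}

It remains to add up the errors. We have
\[
\rho_n\le R(p^{n-1},v^n)+R(p^n,v^{n-1})=\tfrac1N\,\langle p-p^*,\,L(v^n)-L(v^{n-1})\rangle .
\]
The right-hand side telescopes, so $\sum_n\epsilon_n=O(1/N+N\eta)$. Take $N=\lceil\eta^{-1/2}\rceil$ and sum \eqref{eq:step} over $n$. The total changes in $u$ and in $\langle g_a,u\rangle$ between the two given certificates are $O(\sqrt\eta/c)=O(\omega(\eta)/\sqrt\eta)$. This can be made arbitrarily small by the choice of $\eta$, so both changes are zero.
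\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}

\emph{Part 1.} Lemma~\ref{lem:inv} applies at $p=\one$ to every pair $i\ne j$. The vectors $u^{ij}$ span the centered subspace, because their images $e_i-e_j$ span a space of dimension $k-1$. So the numbers $\beta_a^{ij}$ determine the centered vector $\gamma_a$. The matrix $Q$ is irreducible by Lemma~\ref{lem:cert}, and $\one^\top Q=0$ by the definition of a certificate.

\emph{Part 2.} The range of $H_S$ consists of the vectors $u$ with $Qu=0$ off $S$, and it has dimension $|S|$. Hence, for any $j\in S$,
\begin{equation}\label{eq:basis}
\one\ \text{ and the vectors }\ u^{ji}\ \ (i\in S\setminus\{j\})\ \text{ form a basis of the range of }H_S .
\end{equation}
For $t\le1$, Lemma~\ref{lem:inv} shows that $g^t_a-\gamma_a$ is orthogonal to this basis. So $H_S^\top g^t_a=H_S^\top\gamma_a$. The matrix $H_S^\top$ fixes every vector supported on $S$. It therefore suffices to show that $[g^t_a]_l\to0$ for $l\notin S$. Let $v^t$ and $Q^t$ be the point and the matrix of the certificate. Since $0\le[g^t_a]_l\le Q^t_{yl}$, we need only show that $Q^t_{yl}\to0$.

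Put $\delta_i=1+\max v^t-v^t_i\ge1$ for $i\in[k]$, and let $\Lambda(x)=\max_iL_i(-xe_i)$. The function $\Lambda$ is nondecreasing. Apply the subgradient inequality for $L_i$ at $v^t$ to the point obtained by raising every entry other than $i$ to $1+\max v^t$. Since $L_i\ge0$, this gives
\begin{equation}\label{eq:rates}
\sum_{j\ne i}Q^t_{ij}\,\delta_j\le\Lambda(\delta_i).
\end{equation}
We have $L_y(v^t)\le\langle\one,L(0)\rangle$, so Lemma~\ref{lem:coer} bounds $\delta_y$ by a constant $C$ independent of $t$. By \eqref{eq:rates} with $i=y$,
\[
Q^t_{yl}\le\Lambda(C)/\delta_l .
\]
On the other hand, entry $l$ of the equation $(p^t)^\top Q^t=0$ and \eqref{eq:rates} with $i=l$ give
\[
Q^t_{yl}\le t\sum_{j\ne l}Q^t_{lj}\le t\,\Lambda(\delta_l).
\]
So for every $M\ge1$ we have $Q^t_{yl}\le\max\{\Lambda(C)/M,\ t\Lambda(M)\}$. Let $t\to0$ and then $M\to\infty$.

\emph{Part 3.} Write $g^t_a$ as a convex combination, with positive weights, of slopes of pieces of $f_a$ that are active at $v^t$. These slopes are subgradients, so they are centered and nonnegative off $S$. There are finitely many pieces, and the entries of $g_a^t$ off $S$ tend to zero. Hence, for small $t$, one slope $\alpha$ in the combination is supported on $S$. Fix such a $t<1$.

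The loss is piecewise-linear and calibrated, so by Theorem~\ref{thm:fw} inequality \eqref{eq:affine} holds with $\eta=0$ for some link $\psi$ and some $c>0$. Let $j=\psi(v^t)$, which lies in $S$, and let $i\in S\setminus\{j\}$. Lemma~\ref{lem:move} gives a centered $w$ with $L(w)\le L(v^t)+c(e_j-e_i)$. Since $v^t$ is optimal, $p^t>0$ and $p^t_i=p^t_j$, equality holds and $R(p^t,w)=0$. By \eqref{eq:breg},
\[
Q^t(w-v^t)=c(e_j-e_i)\qquad\text{and}\qquad f_a(w)-f_a(v^t)=\langle g^t_a,w-v^t\rangle .
\]
The first identity and Lemma~\ref{lem:inv} give $w-v^t=c\,u^{ji}$. Every active slope $\alpha'$ satisfies $\langle\alpha',w-v^t\rangle\le f_a(w)-f_a(v^t)$. The second identity forces equality for each slope in the combination. In particular,
\[
\langle\alpha,u^{ji}\rangle=\langle g^t_a,u^{ji}\rangle=\langle\gamma_a,u^{ji}\rangle .
\]
By \eqref{eq:basis}, $\alpha=H_S^\top\alpha=H_S^\top\gamma_a$. \qed

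\section{Derivation of the examples}\label{app:ex}

In both examples $\pi$ is uniform.

\subsection{The complete graph}

From any other label, the chain jumps to $y$ at rate $1$. So $m_{jy}=1$ for $j\ne y$. The objective of \eqref{eq:lp} is $\tau=\frac1k\sum_j\xi_j$, and the constraints say that $\xi_j\ge\max\{s_j,\tau\}$ for $j\ne y$. For $S\ni y$, they imply
\[
k\tau\ge\sum_{j\in S\setminus\{y\}}s_j+(k-|S|)\,\tau .
\]
So $\tau$ is at least the right-hand side $\tau^*$ of \eqref{eq:complete}. Conversely, the definition of $\tau^*$ gives $\sum_{j\ne y}[s_j-\tau^*]_+=\tau^*$. Hence the slacks $\xi_j=\max\{s_j,\tau^*\}$, $j\ne y$, sum to $k\tau^*$, and so they are feasible with objective $\tau^*$.

\subsection{The path}

The mean passage time $t_i$ from $i$ to $i+1$ satisfies $t_1=1$ and $t_i=1+t_{i-1}$, so $t_i=i$. By reflection, the time from $i+1$ to $i$ is $k-i$. Summing gives $m_{jy}=(y-j)\theta_{yj}$ for $j<y$, and $m_{jy}=(j-y)(k-\theta_{yj})$ for $j>y$.

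The objective of \eqref{eq:lp} is $(\xi_{y-1}+\xi_{y+1})/k$, where a missing neighbor is omitted. The two sides of $y$ decouple. On the left, the constraints $[G\xi]_j\le0$ say that
\[
0\le\xi_1-\xi_2\le\xi_2-\xi_3\le\dots\le\xi_{y-1}-\xi_y=\xi_{y-1}.
\]
Thus $\xi_{y-1}\ge0$ and $s_j\le\xi_j\le(y-j)\xi_{y-1}$. It follows that $\xi_{y-1}\ge\max_{j<y}[s_j/(y-j)]_+$, and the linear profile $\xi_j=(y-j)\xi_{y-1}$ attains this value. The right side is symmetric, and \eqref{eq:path} follows.

\end{document}
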